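# Efficient variance function estimation for microarray data when the error distributions are unknown

Claude

*Autonomous unpublished manuscript*

**Summary.** We estimate a parametric variance–mean function from many genes, each with a fixed number $m$ of replicates. The semiparametric estimator of Wang, Ma and Carroll needs a specified error distribution, and its efficiency rests on a correct guess of the distribution of the gene means. Here the error distribution is unknown and may differ from gene to gene. For a variance function that is analytic in the mean, what can be achieved depends on the algebraic degree $k$ of the curve traced by the first two moments. No estimator is consistent throughout the model if $m<k$, or if $m=k$ and there are several parameters. For smooth algebraic families with $m\ge k$, we construct an estimator that uses no working model. It is root-$n$ asymptotically normal under moment, identification and finite information conditions. It attains the semiparametric efficiency bound of this model at every distribution that also satisfies a density condition and a score condition. For the constant coefficient of variation and quadratic models with positive parameters, asymptotic normality needs only slightly more than four moments and, in the quadratic model, non-constant squared means. Two and three replicates respectively are then necessary and sufficient.

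*Keywords*: Estimating equation; Heteroscedasticity; Measurement error; Microarray; Semiparametric efficiency; Variance function estimation

## 1. Introduction

An expression study measures thousands of genes a few times each. The sample variance of a single gene is then too noisy to be useful, and information is pooled by writing the variance as a function of the mean. Two standard choices are the constant coefficient of variation model (Chen *et al.*, 1997) and the quadratic model (Rocke and Durbin, 2001). Fitting either is a Neyman–Scott problem, since every gene brings its own unknown mean.

Wang, Ma and Carroll (2009), henceforth WMC, showed that substituting sample means gives inconsistent estimates. They gave corrections by simulation–extrapolation (SIMEX) for normal errors, and a semiparametric estimator in the manner of Tsiatis and Ma (2004). The latter is built from a specified error density and a working distribution for the means, by solving an integral equation of the first kind. Their theorem 3 states that it is asymptotically normal under general regularity conditions, and efficient if the working distribution is the true one. The residuals in their leukaemia data are skewed and heavy tailed, and they left the theory for misspecified errors as an open question (their Section 7.2).

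Later work has taken other directions. Carroll and Wang (2008) and Fan *et al.* (2010) estimated the variance function non-parametrically. Mandel *et al.* (2013) fitted a mixture model to normal duplicates. Efficient estimation in particular mixture models (van der Vaart, 1996) and functional differencing (Bonhomme, 2012; Bonhomme *et al.*, 2026) start from a parametric likelihood given the latent variable. We know of no earlier efficiency theory for the variance function without such a likelihood.

In this paper each gene has its own unknown error distribution. We extend theorem 3 of WMC in three ways.

- (a) For algebraic variance models, under conditions 1–4 below, we give an asymptotically normal estimator that needs neither an error density nor a working distribution (theorem 2). In the two standard models it has a closed form, and we verify the conditions (corollary 1).
- (b) Under a further density condition and score condition, the estimator is efficient in the enlarged model whatever the distribution of the means and error laws. The reason is that all unbiased estimating functions can be listed, and the equation for the best one is well posed (theorem 1).
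- (c) We give a lower bound on the number of replicates, which is sharp for the two standard models. If the variance function is analytic but not algebraic, no fixed number allows consistent estimation throughout the model (theorem 3).

Several ingredients are classical. The degree of an estimable functional goes back to Halmos (1946). Hoeffding (1977) showed that, under linear moment restrictions, symmetric unbiased estimators of zero are sums of symmetrized products, and Fisher (1982) studied generalized moment restrictions. The product form in theorem 1 belongs to this line of work. Efficiency theory needs in addition a bound on the factors in the norm of an arbitrary mixture, which we obtain from Bombieri's inequality (Beauzamy *et al.*, 1990). Using a replicate as an instrument is familiar in measurement error problems (Carroll *et al.*, 2006). Our algorithm is a regularized generalized method of moments (Hansen, 1982; Chamberlain, 1987; Carrasco and Florens, 2000).

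Section 2 sets out the model and Section 3 describes its estimating functions. Section 4 contains the estimator and the main theorem. Section 5 concerns the number of replicates, and Section 6 treats specific models. Section 7 discusses the limits of the results. Proofs are in Appendix A.

## 2. The model

We observe

$$Y_{i,j}=X_i+g^{1/2}(X_i;\theta)\,\varepsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$

Gene $i$ carries an unobserved pair $(X_i,G_i)$, where $G_i$ is a distribution with mean 0 and variance 1. Given this pair, the $\varepsilon_{i,j}$ are independent draws from $G_i$. The pairs are independent draws from an unknown distribution $\Pi$, so $G_i$ may depend on $X_i$. WMC take every $G_i$ to be the same known distribution.

Throughout, $X_i$ lies in an open interval $J$ and the true value $\theta_0$ is interior to $\Theta\subset\mathbb R^d$. The function $g$ is positive and continuous on $J\times\Theta$, and real analytic in $x$. Limits are taken as $n\to\infty$ with $m$ fixed. The two standard models are

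$$g(x;\theta)=\theta x^2,\qquad \theta>0,\quad J=(0,\infty), \tag{2}$$

$$g(x;\theta)=\alpha+\beta x^2,\qquad \alpha,\beta>0,\quad J=\mathbb R. \tag{3}$$

We drop the index $i$ for a generic gene and write $\mathbf Y=(Y_1,\dots,Y_m)$. Let $F$ be the conditional distribution of $Y_j$ given $(X,G)$. The distribution $P_{\theta,\Pi}$ of $\mathbf Y$ is a mixture of the product measures $F^m$. We put $P=P_{\theta_0,\Pi}$, and $E$ denotes expectation at $(\theta_0,\Pi)$.

The model says only that the first two moments of $F$ lie on the curve

$$\Gamma_\theta=\{(x,\;x^2+g(x;\theta)):x\in J\}.$$

Define the *degree* $k(\theta)$ as the least total degree of a non-zero polynomial $R(u,v)$ that vanishes on $\Gamma_\theta$. If there is none, set $k(\theta)=\infty$. We abbreviate $k(\theta_0)$ to $k$.

*Condition 1* (algebraic family). The degree $k$ is finite. There are polynomials $R_l$ of degree at most $k$ such that $R_\theta=\sum_{l=1}^Lc_l(\theta)R_l$ vanishes on $\Gamma_\theta$ for all $\theta\in\Theta$, and $R_{\theta_0}\ne0$. Either the $c_l$ are affine, in which case we call the family *linear*, or $\Theta$ is compact and the $c_l$ are twice continuously differentiable on an open set containing it.

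For example, model (3) is a linear family with $k=2$ and $R_\theta=v-u^2-\alpha-\beta u^2$.

## 3. Unbiased estimating functions

Suppose that condition 1 holds and $m\ge k$. Put $s=m-k$ and $N=\binom mk$, and split the replicates into $\mathbf V=(Y_1,\dots,Y_k)$ and $\mathbf Z=(Y_{k+1},\dots,Y_m)$.

In $R_l$, replace each monomial $u^iv^j$ by $y_1\cdots y_i\,y_{i+1}^2\cdots y_{i+j}^2$ and average over the permutations of $y_1,\dots,y_k$. We call the result $r_l$ the *kernel* of $R_l$. Its mean under $F^k$ is $R_l$ evaluated at the first two moments of $F$. Hence

$$q_\theta=\sum_lc_l(\theta)r_l$$

has mean 0 for every gene when $\theta$ is the true value. Write $q=q_{\theta_0}$. In model (3),

$$q_\theta(y_1,y_2)=\tfrac12(y_1-y_2)^2-\alpha-\beta y_1y_2 .$$

The remaining replicates can serve as instruments. For a symmetric function $h$ of $s$ variables, which is a constant if $s=0$, define

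$$(q\circ h)(y)=N^{-1}\sum_{A\subset\{1,\dots,m\},\,|A|=k}q(y_A)\,h(y_{A^c}).$$

Let $\mathcal H$ be the Hilbert space of symmetric $h$ with

$$\|h\|^2=E\{q(\mathbf V)^2h(\mathbf Z)^2\}<\infty .$$

When $E\,q(\mathbf V)^2<\infty$, the bounded functions are dense in $\mathcal H$.

*Condition 2* (moments). For some $\delta\in(0,2]$, $E|r_l(\mathbf V)|^{2+\delta}<\infty$ for all $l$.

To show that there are no other estimating functions, we use the following condition. It holds for normal errors, and it is not needed for asymptotic normality.

*Condition D* (density). Almost every $G$ has a Lebesgue density, and the density $p$ of $P$ is bounded away from 0 on compact sets.

Let $\mathcal F$ be the set of distributions that have a bounded, compactly supported density, a mean $x\in J$ and variance $g(x;\theta_0)$. Under condition D, each $F^m$ with $F\in\mathcal F$ is bounded by a multiple of $P$. We may therefore define, for any $m$,

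$$\mathcal U=\Big\{\varphi\in L^2(P):\ \varphi\text{ is symmetric and }\int\varphi\,dF^m=0\text{ for all }F\in\mathcal F\Big\}.$$

**Theorem 1.**

- (a) Suppose that condition 1 holds, $m\ge k$ and $E\,q(\mathbf V)^2<\infty$. Then every $h\in\mathcal H$ satisfies $E(q\circ h)=0$ and
$$N^{-1}\|h\|^2\le E(q\circ h)^2\le\|h\|^2. \tag{4}$$
- (b) If condition D also holds, then $\mathcal U=\{q\circ h:h\in\mathcal H\}$.
- (c) If $m<k\le\infty$ and condition D holds, then $\mathcal U=\{0\}$.

*Proof.* See Appendices A.1 and A.2.

*Remark 1.* A symmetric, square integrable estimating function derived under normality is thus unbiased for all error distributions only if it has the form $q\circ h$.

## 4. The semiparametric estimator

### 4.1. Method development

Let $\dot q=-\partial q_\theta/\partial\theta$ at $\theta_0$. For bounded symmetric $h$, put

$$\ell(h)=E\{\dot q(\mathbf V)h(\mathbf Z)\}\in\mathbb R^d .$$

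*Condition 3* (identification).

- (a) For each $\theta\ne\theta_0$ in $\Theta$, some bounded symmetric $h$ has $E\{q_\theta(\mathbf V)h(\mathbf Z)\}\ne0$.
- (b) For each $a\ne0$ in $\mathbb R^d$, some bounded symmetric $h$ has $a^{\rm T}\ell(h)\ne0$.

*Condition 4* (finite information). There is a constant $C$ with $|\ell(h)|\le C\|h\|$ for all bounded symmetric $h$.

In a linear family, part (a) of condition 3 follows from part (b). Condition 4 lets us extend $\ell$ continuously to $\mathcal H$.

By inequality (4), $E\{(q\circ h)(q\circ h')\}$ is an inner product equivalent to that of $\mathcal H$. The Riesz representation theorem gives a unique $h^*\in\mathcal H^d$ such that

$$E\{(q\circ h^*)(q\circ h)\}=\ell(h)\qquad\text{for all }h\in\mathcal H. \tag{5}$$

Define

$$S_{\rm eff}=q\circ h^*,\qquad \mathcal I=E(S_{\rm eff}S_{\rm eff}^{\rm T}).$$

Since $a^{\rm T}\mathcal Ia=0$ exactly when $a^{\rm T}\ell=0$, condition 3(b) says that $\mathcal I$ is non-singular.

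Equation (5) can be written as

$$E\{q(\mathbf V)\,(q\circ h^*)(\mathbf Y)\mid\mathbf Z\}=E\{\dot q(\mathbf V)\mid\mathbf Z\}.$$

This takes the place of equation (11) of WMC, and it involves only observable variables. After division by $E\{q(\mathbf V)^2\mid\mathbf Z\}$, its left-hand side is a self-adjoint operator on $\mathcal H$ with spectrum in $[1/N,1]$, whatever $\Pi$ may be. For model (3) with three replicates, the unknown is a function of one variable and the condition number is at most 3.

Efficiency statements need a score for $\theta$.

*Condition S* (score). For every $a\in\mathbb R^d$, the path $t\mapsto P_{\theta_0+ta,\Pi}$ is differentiable in quadratic mean at 0, with score $a^{\rm T}S_\theta$. If $m\ge k$, the second moments of the $r_l(\mathbf V)$ under $P_{\theta,\Pi}$ are bounded for $\theta$ near $\theta_0$.

The lower bounds refer to the paths

$$\theta_t=\theta_0+ta,\qquad \Pi_t=\Big(1-t\sum_jw_j\Big)\Pi+t\sum_jw_j\Delta_j,\qquad t\downarrow0. \tag{6}$$

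Here the sums are finite and $w_j\ge0$. Each $\Delta_j$ is a point mass at a pair $(x_j,G_j)$ that yields a member of $\mathcal F$ at $\theta_0$.

### 4.2. Implementation

Fix symmetric functions $b_1,b_2,\dots$ on $\mathbb R^s$ with $\sum_jb_j^2\le1$. We require their span to be dense in the symmetric part of $L^2(\mu)$ for every finite symmetric measure $\mu$. By the Stone–Weierstrass theorem, we may take $(j+1)b_j$ to be the $j$th symmetrized monomial in $\tanh z_1,\dots,\tanh z_s$. If $s=0$, take $b_1=1$ and the other $b_j$ equal to 0.

Given an integer $K$ and a constant $\lambda>0$, the estimator is computed as follows.

*Step 1*: with $b=(b_1,\dots,b_K)^{\rm T}$, form $U_i(\theta)=(q_\theta\circ b)(\mathbf Y_i)$ and its average $\bar U(\theta)$ over the genes.

*Step 2*: let $\tilde\theta$ minimize $|\bar U(\theta)|$ over $\Theta$, or over $\mathbb R^d$ for a linear family.

*Step 3*: compute

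$$\hat D=-\frac{\partial\bar U(\tilde\theta)}{\partial\theta^{\rm T}},\qquad \hat\Omega=n^{-1}\sum_{i=1}^nU_i(\tilde\theta)U_i(\tilde\theta)^{\rm T},\qquad \hat B=(\hat\Omega+\lambda I_K)^{-1}\hat D,\qquad \hat{\mathcal I}=\hat B^{\rm T}\hat D .$$

*Step 4*: set $\hat\theta=\tilde\theta+\hat{\mathcal I}^{-1}\hat B^{\rm T}\bar U(\tilde\theta)$.

For a linear family, step 2 is ordinary least squares, so $\hat\theta$ has a closed form.

**Theorem 2.** Suppose that $m\ge k$ and conditions 1–4 hold. Let $K\to\infty$ at any rate, and let $\lambda\to0$ with $n^{\delta/(2+\delta)}\lambda^{3/2}\to\infty$.

- (a) We have $\hat{\mathcal I}\to\mathcal I$ in probability, and
$$n^{1/2}(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}S_{\rm eff}(\mathbf Y_i)+o_p(1)\;\to\;N(0,\mathcal I^{-1})$$
in distribution.
- (b) If conditions D and S also hold, then $S_{\rm eff}$ is the efficient score, and $\hat\theta$ is regular and semiparametrically efficient. Specifically, the limit distribution of any estimator that is regular along the paths (6) is $N(0,\mathcal I^{-1})$ convolved with another distribution. For any estimator and any subconvex loss, the local asymptotic minimax risk over these paths is at least the expected loss under $N(0,\mathcal I^{-1})$.

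*Proof.* See Appendices A.3 and A.4.

*Remark 2.* The choice $\lambda=1/\log n$ is valid for every $\delta$. Neither tuning constant depends on any smoothness of $\Pi$. Part (a) allows discrete errors.

## 5. The number of replicates

The next result shows that the requirement $m\ge k$ and condition 3(b) cannot be dropped.

**Theorem 3.**

- (a) Suppose that $m<k\le\infty$, or that $m=k$ and $d\ge2$. Then every neighbourhood of $\theta_0$ contains values $\theta'\ne\theta''$ with $P_{\theta',\Pi'}=P_{\theta'',\Pi''}$ for some $\Pi'$ and $\Pi''$. These can be chosen with finite support and with at least $m(m+3)/2$ distinct means. Their error distributions can be chosen to have all moments and to be arbitrarily close to $N(0,1)$ in total variation. Hence no estimator is consistent throughout the model.
- (b) Let conditions D and S hold. Suppose either that $m<k$, or that condition 1 holds with $m\ge k$ and condition 3(b) fails. Then, for any estimator $\check\theta$ and any $M>0$, there is a path (6) along which, with $t=n^{-1/2}$,
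$$\limsup_{n\to\infty}\,P^n_{\theta_t,\Pi_t}\big(n^{1/2}|\check\theta-\theta_t|\ge M\big)\ge\tfrac13 .$$

*Proof.* See Appendix A.5.

Conversely, a bounded number of extra replicates gives identification. Put $\dot R=-\partial R_\theta/\partial\theta$ at $\theta_0$. Call the family *non-redundant* if none of the polynomials $R_\theta$, $\theta\ne\theta_0$, and $a^{\rm T}\dot R$, $a\ne0$, vanishes identically on $\Gamma_{\theta_0}$.

**Proposition 1.** Let conditions 1 and 2 hold for a non-redundant family.

- (a) If $m\ge2k$ and $X$ is not concentrated on $k^2$ or fewer points, then condition 3 holds.
- (b) If $m\ge k+1$, there is a finitely supported $\Pi_1$ with normal errors such that condition 3(b) holds at $(1-\epsilon)\Pi+\epsilon\Pi_1$ for all but finitely many $\epsilon\in(0,1)$.

*Proof.* See Appendix A.6.

## 6. Application to specific variance models

**Corollary 1.** Suppose that $E|Y_1|^{4+2\delta}<\infty$ for some $\delta\in(0,2]$. Consider either model (2) with $m\ge2$, or model (3) with $m\ge3$ and $X^2$ not almost surely constant.

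- (a) Conditions 1–4 hold, so theorem 2(a) applies.
- (b) Suppose also that almost every $G$ has a positive, continuously differentiable density $f_G$, and that
$$E\int\{1+e\,f_G'(e)/f_G(e)\}^2f_G(e)\,de<\infty .$$
Then conditions D and S hold, so $\hat\theta$ is efficient.
- (c) With $m=1$ in model (2), or $m\le2$ in model (3), no estimator is consistent throughout the model.

*Proof.* See Appendix A.6.

Part (b) covers normal errors, logistic errors and $t$-errors with more than $4+2\delta$ degrees of freedom, as well as gene-specific mixtures of finitely many such types.

*Remark 3.* In model (2), the constant instrument gives the corrected moment estimator of WMC (their equation (15)). Under the conditions of corollary 1(b), that estimator is therefore efficient in our model when $m=2$.

For larger $m$ it can be arbitrarily inefficient. With normal errors, its asymptotic variance is a positive constant times $E(X^4)/\{E(X^2)\}^2$, which is unbounded over distributions of $X$. For $m\ge7$, the instrument $h(z)=|z|^{-2}$ belongs to $\mathcal H$. By scale invariance, $\ell(h)>0$ and $\|h\|$ do not depend on the distribution of $X$. Hence $\mathcal I^{-1}\le\|h\|^2/\ell(h)^2$ is bounded over all such distributions.

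Table 1 lists some further models. The entries are verified in Appendix A.6.

**Table 1.** Degree $k$ and smallest $m$ that permits consistent estimation†

| Variance function | $k$ | Smallest $m$ |
|---|---|---|
| $\theta x^2$ | 2 | 2 |
| $\alpha+\beta x^2$ | 2 | 3 |
| $\theta x^{p_1/p_2}$, with $p_1,p_2$ known coprime positive integers | $\max(p_1,2p_2)$ | $\max(p_1,2p_2)$ |
| $\theta_1x^{\theta_2}$, with $\theta_2$ irrational, known or not | $\infty$ | none |
| $\exp(\theta_1+\theta_2x)$, with $\theta_2\ne0$ | $\infty$ | none |

†Sufficiency assumes finite moments of the kernels and, in the second row, non-constant $X^2$. For the power models, $J=(0,\infty)$.

## 7. Discussion

For algebraic variance models, including the two in common use, the error density and the working distribution of WMC can both be dispensed with. Under the stated conditions, efficiency then holds at every mixing distribution. The cost is a minimum number of replicates, set by the degree of the moment curve. For a model such as the exponential, consistency with fixed $m$ requires some assumption on the errors beyond their first two moments.

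The bound $\mathcal I^{-1}$ is that of the model with unknown error distributions. If the errors are known to be normal, more estimating functions are available and the bound can be smaller. For instance, the SIMEX moment estimator of WMC then handles model (3) with two replicates. Theorem 2(b) shows that, even when the data are in fact normal, an estimator that is regular in our model cannot improve on $\mathcal I^{-1}$.

Our lower bounds let the error distribution vary between genes. They do not cover the intermediate model with one common unknown distribution, although theorem 2(a) applies there. The asymptotic statements are pointwise in $\Pi$, and we have not studied finite sample performance.

## Appendix A: Theoretical results

We write $\Gamma=\Gamma_{\theta_0}$ and $g(x)=g(x;\theta_0)$. The norm $|\cdot|$ is the Euclidean norm for vectors and the Hilbert–Schmidt norm for matrices.

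### A.1. Two lemmas

**Lemma 1.** If $k=\infty$, no non-zero polynomial vanishes on an arc of $\Gamma$. If $k<\infty$ and $R$ is a non-zero polynomial of degree $k$ that vanishes on $\Gamma$, then $R$ is irreducible and divides every polynomial that vanishes on an arc of $\Gamma$.

*Proof.* The restriction of a polynomial to $\Gamma$ is an analytic function on $J$. So a polynomial that vanishes on an arc vanishes on $\Gamma$, and if a product vanishes on $\Gamma$ then so does one of its factors. Minimality of $k$ makes $R$ irreducible. By Bézout's theorem, polynomials of degrees $k$ and $k'$ with no common factor have at most $kk'$ common zeros. This gives the last claim. ∎

The next lemma is Bombieri's inequality, written for functions.

**Lemma 2.** Let $F$ be a finite measure on $\mathbb R$, and let $q\in L^2(F^k)$ and $h\in L^2(F^s)$ be symmetric. Then

$$N^{-1}\int q^2\,dF^k\int h^2\,dF^s\le\int(q\circ h)^2\,dF^m\le\int q^2\,dF^k\int h^2\,dF^s .$$

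*Proof.* The upper bound is the triangle inequality. For the lower bound, expand the square as $N^{-2}$ times a sum over pairs $(A,A')$ of $k$-subsets. For a given pair, let $y$, $z$, $z'$ and $y'$ collect the coordinates in $A\cap A'$, $A\setminus A'$, $A'\setminus A$ and $(A\cup A')^c$ respectively. The integrand is

$$q(y,z)\,h(z',y')\,q(y,z')\,h(z,y').$$

The vectors $z$ and $z'$ have the same length $j$. Integrating them out gives

$$\Big\{\int q(y,z)h(z,y')\,dF^j(z)\Big\}^2\ge0 .$$

So every term is non-negative, and the $N$ terms with $A=A'$ give the bound. ∎

### A.2. Proof of theorem 1

For part (a), let $h\in\mathcal H$. For almost every $F$, either $q=0$ almost everywhere under $F^k$, or $h\in L^2(F^s)$. In the first case $q\circ h=0$ almost everywhere. In the second, lemma 2 applies and

$$\int q\circ h\,dF^m=\int q\,dF^k\int h\,dF^s=0. \tag{7}$$

Averaging over $\Pi$ proves part (a). The other parts rest on a division lemma.

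**Lemma 3.** Let $\varphi$ be symmetric and locally square integrable for Lebesgue measure on $\mathbb R^m$, with $\int\varphi\,dF^m=0$ for all $F\in\mathcal F$. If $m<k$, then $\varphi=0$ almost everywhere. If $m\ge k$ and condition 1 holds, then $\varphi=q\circ h$ almost everywhere for some symmetric, locally square integrable $h$.

*Proof.* Fix $x_0\in J$ and $T>|x_0|+\{3g(x_0)\}^{1/2}$. There is a density $f_0$ in $\mathcal F$ with mean $x_0$ that is supported on $[-T,T]$ and bounded away from 0 there. To obtain it, give a small weight to the uniform density on $[-T,T]$. Give the remaining weight to a uniform density on a subinterval, with centre and length adjusted to match the two moments.

Let $\mathcal W$ be a finite dimensional subspace of $L^\infty[-T,T]$ that contains $1,y,y^2$ and $f_0$. On $\mathcal W$, use linear co-ordinates $(t,u,v,w)$, where

$$t=\int f,\qquad u=\int yf,\qquad v=\int y^2f,$$

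and the vector $w$ completes the system. The function $\Phi(f)=\int\varphi\,f^{\otimes m}$ is a homogeneous polynomial of degree $m$ in these co-ordinates.

Every $f\in\mathcal W$ near $f_0$ is positive on $[-T,T]$. Hence $\Phi(1,u,v,w)=0$ for all $(u,v)$ on an arc of $\Gamma$ and all $w$ in a ball. The coefficient of each monomial in $w$ is therefore a polynomial in $(u,v)$, of degree at most $m$, that vanishes on the arc.

If $m<k$, lemma 1 gives $\Phi=0$. If $m\ge k$, it gives

$$\Phi(1,u,v,w)=R_{\theta_0}(u,v)\,\Psi(u,v,w),\qquad \deg\Psi\le s .$$

Homogenizing, we obtain

$$\Phi(f)=\{t^kR_{\theta_0}(u/t,v/t)\}\,\{t^s\Psi(u/t,v/t,w/t)\}.$$

The first factor is $\int q\,f^{\otimes k}$. The second is a homogeneous polynomial of degree $s$ on $\mathcal W$, so it equals $\int h_{\mathcal W}f^{\otimes s}$ for a symmetric $h_{\mathcal W}\in\mathcal W^{\otimes s}$.

The tensors $f^{\otimes m}$ span the symmetric part of $\mathcal W^{\otimes m}$, and $q\in\mathcal W^{\otimes k}$. Hence the orthogonal projection of $\varphi$ on $\mathcal W^{\otimes m}$ in $L^2([-T,T]^m)$ is 0 if $m<k$, and is $q\circ h_{\mathcal W}$ if $m\ge k$.

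Now let $\mathcal W$ increase through a sequence whose union is dense in $L^2[-T,T]$. The projections converge to $\varphi$, which settles the case $m<k$. For $m\ge k$, apply lemma 2 with Lebesgue measure on $[-T,T]$. Since $q$ is a non-zero polynomial, the $h_{\mathcal W}$ form a Cauchy sequence, and their limit $h_T$ satisfies $\varphi=q\circ h_T$ on $[-T,T]^m$. Lemma 2 also shows that $h_T$ is unique. The $h_T$ therefore agree as $T$ increases, and together they define $h$. ∎

Under condition D, every $\varphi\in\mathcal U$ is locally square integrable for Lebesgue measure. Part (c) follows at once.

For part (b), write $\varphi=q\circ h$ as in lemma 3. Let $F$ have density $f$, and restrict $F$ to the set $\{y:|y|\le T,\ f(y)\le T\}$. Both $q$ and $h$ are square integrable for the restricted measure, so lemma 2 applies. Letting $T\to\infty$ gives

$$\int q(y_1,\dots,y_k)^2\,h(y_{k+1},\dots,y_m)^2\,dF^m\le N\int\varphi^2\,dF^m .$$

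Averaging over $\Pi$ shows that $h\in\mathcal H$.

Conversely, let $h\in\mathcal H$ and $F\in\mathcal F$. Since $F^m$ is bounded by a multiple of $P$, the argument for equation (7) applies to $F$. Thus $q\circ h\in\mathcal U$. ∎

### A.3. Proof of theorem 2(a)

Put $\gamma=\delta/(2+\delta)\le1/2$.

*Sampling errors.* The sequence $Q_l=(r_l\circ b_j)_{j\ge1}$ satisfies

$$|Q_l|\le N^{-1}\sum_A|r_l(\mathbf Y_A)| .$$

It is therefore a random element of the Hilbert space of square summable sequences, with a finite moment of order $2+\delta$. Its sample mean is within $O_p(n^{-1/2})$ of its expectation.

The sample mean of $Q_lQ_{l'}^{\rm T}$ is within $O_p(n^{-\gamma})$ of its expectation. To see this, note that the norm of this matrix has a finite moment of order $\pi=1+\delta/2$. Split each summand according to whether its norm exceeds $n^{1/\pi}$. The centred average of the small parts has mean squared norm $O(n^{2/\pi-2})$. That of the large parts has mean norm $O(n^{1/\pi-1})$. Finally, $1-1/\pi=\gamma$.

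Deleting the co-ordinates beyond $K$ does not increase any of these norms, so the bounds are uniform in $K$.

*The initial estimator.* Let $\xi(\theta)=\sum_lc_l(\theta)E(Q_l)$, and let $\xi_K$ consist of its first $K$ co-ordinates. Then $\xi(\theta_0)=0$. By condition 3 and the density of the span of the $b_j$, $\xi$ has no other zero in $\Theta$ and its derivative at $\theta_0$ is injective.

Suppose first that $\Theta$ is compact. Then $|\xi(\theta)|\ge2\kappa|\theta-\theta_0|$ on $\Theta$ for some $\kappa>0$. Write $\xi(\theta)=\sum_l\{c_l(\theta)-c_l(\theta_0)\}E(Q_l)$. The $c_l$ are Lipschitz on $\Theta$, so the co-ordinates beyond $K$ have norm $o(1)|\theta-\theta_0|$, uniformly in $\theta$. Hence, for large $K$,

$$\kappa|\tilde\theta-\theta_0|\le|\xi_K(\tilde\theta)|\le|\bar U(\tilde\theta)|+O_p(n^{-1/2})\le|\bar U(\theta_0)|+O_p(n^{-1/2})=O_p(n^{-1/2}).$$

For a linear family,

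$$\tilde\theta-\theta_0=(\hat D^{\rm T}\hat D)^{-1}\hat D^{\rm T}\bar U(\theta_0),$$

and $\hat D^{\rm T}\hat D$ has a non-singular limit. The same rate follows.

Let $D$ be the $K\times d$ matrix with rows $\ell(b_j)^{\rm T}$, and let $\Omega=E\{U_1(\theta_0)U_1(\theta_0)^{\rm T}\}$. The bounds above give

$$|D|=O(1),\qquad|\hat D-D|=O_p(n^{-1/2}),\qquad|\hat\Omega-\Omega|=O_p(n^{-\gamma}). \tag{8}$$

*The population weights.* Put $B=(\Omega+\lambda I_K)^{-1}D$ and $h_n=B^{\rm T}b$. By equation (5), the $j$th column of $B$ minimizes

$$E\{q\circ(x^{\rm T}b-h_j^*)\}^2+\lambda|x|^2$$

over $x\in\mathbb R^K$. The span of the $b_j$ is dense in $\mathcal H$, $K\to\infty$ and $\lambda\to0$, so the minimum tends to 0. Using inequality (4), we conclude that

$$h_n\to h^*\text{ in }\mathcal H^d,\qquad\lambda|B|^2\to0,\qquad B^{\rm T}D\to\mathcal I. \tag{9}$$

The last limit holds because the entries of $B^{\rm T}D$ are values of $\ell$ at the components of $h_n$, and $\ell$ is continuous.

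*The estimated weights.* We have

$$\hat B-B=(\hat\Omega+\lambda I_K)^{-1}\{\hat D-D-(\hat\Omega-\Omega)B\}.$$

The inverse has operator norm at most $1/\lambda$. By expressions (8) and (9),

$$|\hat B-B|=O_p(\lambda^{-1}n^{-1/2}+\lambda^{-3/2}n^{-\gamma})=o_p(1).$$

Therefore

$$\hat{\mathcal I}=B^{\rm T}D+B^{\rm T}(\hat D-D)+(\hat B-B)^{\rm T}\hat D\to\mathcal I$$

in probability.

*The expansion.* Taylor's theorem for the $c_l$ gives

$$\bar U(\tilde\theta)=\bar U(\theta_0)-\hat D(\tilde\theta-\theta_0)+O_p(n^{-1}).$$

Since $|\hat B|=O_p(\lambda^{-1/2})=o_p(n^{1/2})$, step 4 yields

$$n^{1/2}(\hat\theta-\theta_0)=\hat{\mathcal I}^{-1}\hat B^{\rm T}\,n^{1/2}\bar U(\theta_0)+o_p(1).$$

Because $n^{1/2}|\bar U(\theta_0)|=O_p(1)$, we may replace $\hat B$ by $B$. Now

$$B^{\rm T}n^{1/2}\bar U(\theta_0)=n^{-1/2}\sum_i(q\circ h_n)(\mathbf Y_i).$$

This differs from $n^{-1/2}\sum_iS_{\rm eff}(\mathbf Y_i)$ by a term with mean 0 and mean squared norm at most $\sum_j\|h_{n,j}-h_j^*\|^2\to0$. The central limit theorem completes the proof. ∎

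### A.4. Derivation of the efficient score and proof of theorem 2(b)

Assume conditions D and S.

*The paths (6).* Let $p_\theta$ be the density of $P_{\theta,\Pi}$ and put $w=\sum_jw_j$. The density of $\mathbf Y$ along the path is $p_t=\tilde p_t+t\rho_t$, where

$$\tilde p_t=(1-tw)\,p_{\theta_t},\qquad\rho_t=\sum_jw_jf_{j,t}^{\otimes m},$$

and $f_{j,t}$ is the density that $(x_j,G_j)$ yields at $\theta_t$. For small $t$, the $\rho_t$ are uniformly bounded and supported in a fixed compact set $\mathcal K$. They converge to $\rho_0$ in $L^2$, by continuity of dilation.

By condition S,

$$t^{-1}(\tilde p_t^{1/2}-p^{1/2})\to\tfrac12(a^{\rm T}S_\theta-w)p^{1/2}\quad\text{in }L^2 .$$

As $p$ is bounded below on $\mathcal K$, the set $\mathcal K_t=\{y\in\mathcal K:\tilde p_t<p/4\}$ has Lebesgue measure $O(t^2)$. Consider

$$t^{-1}(p_t^{1/2}-\tilde p_t^{1/2})=\rho_t/(p_t^{1/2}+\tilde p_t^{1/2}).$$

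Its square is at most $\rho_t/t$, so the integral of its square over $\mathcal K_t$ is $O(t)$. Off $\mathcal K_t$ it is uniformly bounded, it vanishes outside $\mathcal K$, and it converges in measure to $\rho_0/(2p^{1/2})$. The path is therefore differentiable in quadratic mean, with score

$$a^{\rm T}S_\theta+\sum_jw_j\big(f_{j,0}^{\otimes m}/p-1\big). \tag{10}$$

These scores form a convex cone. Let $\Lambda$ be the closed linear span of those with $a=0$. Among the symmetric mean 0 functions in $L^2(P)$, the orthogonal complement of $\Lambda$ consists of the mean 0 members of $\mathcal U$. By theorem 1,

$$\Lambda^\perp=\{q\circ h:h\in\mathcal H\}\quad\text{if }m\ge k,\qquad\Lambda^\perp=\{0\}\quad\text{if }m<k, \tag{11}$$

where condition 1 is assumed in the first case.

*An identity.* Let $m\ge k$. Consider any path $P_t$ in the model with parameter $\theta_0+ta$ that is differentiable in quadratic mean, with score $\varsigma$, and along which the $r_l(\mathbf V)$ have bounded second moments. The paths (6) are examples. Let $h$ be bounded and put $\varphi=q\circ h$. We differentiate $E_t(\varphi)$ at 0 in two ways.

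First, $E_t(q_{\theta_0+ta}\circ h)=0$, so

$$E_t(\varphi)=\sum_l\{c_l(\theta_0)-c_l(\theta_0+ta)\}E_t(r_l\circ h).$$

By uniform integrability, $E_t(r_l\circ h)\to E(r_l\circ h)$. The derivative is therefore $a^{\rm T}\ell(h)$.

Second, with densities taken with respect to a dominating measure,

$$t^{-1}E_t(\varphi)=\int\varphi\,(p_t^{1/2}+p^{1/2})\cdot t^{-1}(p_t^{1/2}-p^{1/2}).$$

The first factor is bounded in $L^2$ and converges weakly to $2\varphi p^{1/2}$. The second converges strongly to $\varsigma p^{1/2}/2$. Hence

$$E\{\varsigma\,(q\circ h)\}=a^{\rm T}\ell(h). \tag{12}$$

With inequality (4), this shows that condition S implies condition 4. Equation (12) extends by continuity to all $h\in\mathcal H$.

*Conclusion.* Take $\varsigma=a^{\rm T}S_\theta$ in equation (12) and compare with equations (5) and (11). We find that $S_{\rm eff}$ is the projection of $S_\theta$ on $\Lambda^\perp$. So the components of $\psi=\mathcal I^{-1}S_{\rm eff}$ lie in the closed linear span of the cone (10). Taking $h=h^*$ in equation (12) gives $E(\psi\varsigma)=a$ along every path considered above.

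We now use theorems 25.20 and 25.21 of van der Vaart (1998). Suppose that the scores of a family of paths form a convex cone. Suppose also that the parameter has derivative $E(\psi\varsigma)$ along each path, for some $\psi$ in the closed linear span of the cone. Those theorems state that the convolution and local asymptotic minimax bounds then hold, with covariance matrix $E(\psi\psi^{\rm T})$. Here this matrix is $\mathcal I^{-1}$.

By part (a), $\hat\theta$ is asymptotically linear with influence function $\psi$. Le Cam's third lemma and the identity $E(\psi\varsigma)=a$ show that it is regular along all the paths considered. ∎

### A.5. Proof of theorem 3

*Part (a).* Fix $x_0\in J$. Let $f_0$ be the $N\{x_0,g(x_0)\}$ density, with first two moments $(u_0,v_0)$. Choose bounded functions $a_1$ and $a_2$ with

$$\int(1,y,y^2)\,a_1f_0=(0,1,0),\qquad\int(1,y,y^2)\,a_2f_0=(0,0,1).$$

Suitable quadratics multiplied by the indicator of $[-1,1]$ will do. For $(u,v)$ near $(u_0,v_0)$,

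$$f_{u,v}=f_0\{1+(u-u_0)a_1+(v-v_0)a_2\}$$

is a probability density with first two moments $u$ and $v$. It has all moments, and its standardized version tends to $N(0,1)$ in total variation as $(u,v)\to(u_0,v_0)$.

The product $f_{u,v}^{\otimes m}$ is a polynomial of degree at most $m$ in $(u,v)$. Let $\zeta(x;\theta)$ be the vector of the $d_m=(m+1)(m+2)/2$ monomials of degree at most $m$, evaluated at $(x,x^2+g(x;\theta))$. Take $x_j$ near $x_0$ and $\theta$ near $\theta_0$, and give probability $w_j$ to the density $f_{u,v}$ at the point of $\Gamma_\theta$ above $x_j$. This defines a member of the model with parameter $\theta$. Its distribution of $\mathbf Y$ depends only on $\sum_jw_j\zeta(x_j;\theta)$.

Suppose that $m<k$. By lemma 1, the vectors $\zeta(x;\theta_0)$, with $x$ in any interval about $x_0$, span $\mathbb R^{d_m}$. Choose a basis $\zeta(x_j;\theta_0)$ from among them and let $\bar\zeta$ be its average. For $\theta$ near $\theta_0$, the $\zeta(x_j;\theta)$ are still a basis, and

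$$\bar\zeta=\sum_jw_j(\theta)\zeta(x_j;\theta)$$

with continuous, hence positive, coefficients. The constant monomial shows that these sum to 1. All such $\theta$ thus give the same distribution of $\mathbf Y$.

Suppose that $m=k$ and $d\ge2$. By lemma 1, the same vectors span the hyperplane orthogonal to the coefficient vector of $R$. Choose a basis $\zeta(x_j;\theta_0)$ of this hyperplane, with average $\bar\zeta$. As $R$ is not constant, there is a vector $e$ outside the hyperplane whose entry for the constant monomial is 0. For $\theta$ near $\theta_0$,

$$\bar\zeta=\sum_jw_j(\theta)\zeta(x_j;\theta)+\tau(\theta)e,$$

with continuous coefficients, $w_j(\theta)>0$ and $\sum_jw_j(\theta)=1$. A continuous real function on a ball of dimension $d\ge2$ is not injective. So there are $\theta'\ne\theta''$, arbitrarily near $\theta_0$, with $\tau(\theta')=\tau(\theta'')$. They give the same distribution of $\mathbf Y$.

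In both cases there are at least $d_m-1=m(m+3)/2$ distinct points $x_j$.

*Part (b).* By equations (11) and (12), there is $a\ne0$ with $a^{\rm T}S_\theta\in\Lambda$. Rescale it so that $|a|=2M$. The linear span of a convex cone is the set of differences of its members. There are therefore two scores $\nu_1$ and $\nu_2$ of the form (10), both with zero $\theta$-direction, such that

$$E(a^{\rm T}S_\theta+\nu_1-\nu_2)^2\le1/9 .$$

Let $p_t'$ and $p_t''$ be the paths with scores $a^{\rm T}S_\theta+\nu_1$ and $\nu_2$. At $t=n^{-1/2}$,

$$\limsup_{n\to\infty}\,n\int\{(p_t')^{1/2}-(p_t'')^{1/2}\}^2\le1/36 .$$

The total variation distance between the two $n$-fold products is then at most $1/6+o(1)$. The two parameter values are $2Mn^{-1/2}$ apart, so the two error probabilities sum to at least $5/6-o(1)$. One of them has upper limit at least $5/12$. ∎

### A.6. Proofs of proposition 1 and corollary 1, and verification of Table 1

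*Proposition 1(a).* Let $R^\dagger$ be $R_\theta$ with $\theta\ne\theta_0$, or $a^{\rm T}\dot R$ with $a\ne0$, and let $r^\dagger$ be its kernel. Suppose that $E\{r^\dagger(\mathbf V)h(\mathbf Z)\}=0$ for all bounded symmetric $h$. Since $s\ge k$, we may take for $h$ truncations of the average of $r^\dagger$ over the $k$-subsets of $\mathbf Z$. Dominated convergence gives

$$E\,R^\dagger\{X,X^2+g(X)\}^2=0 .$$

By non-redundancy, the irreducible polynomial $R_{\theta_0}$ does not divide $R^\dagger$. Bézout's theorem then confines $X$ to at most $k^2$ points, which is a contradiction.

*Proposition 1(b).* By non-redundancy, there are $x_1,\dots,x_d$ such that the vectors $\dot R\{x_j,x_j^2+g(x_j)\}$ are linearly independent. Let $\Pi_1$ be uniform on these means, with normal errors. The corresponding normal distributions $F_j$ are linearly independent. So there are bounded functions $e_i$ with $\int e_i\,dF_j$ equal to 1 if $i=j$ and to 0 otherwise.

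Put $h_i(z)=s^{-1}\sum_je_i(z_j)$. Under $(1-\epsilon)\Pi+\epsilon\Pi_1$, the determinant of $(\ell(h_1),\dots,\ell(h_d))$ is a polynomial in $\epsilon$. It is non-zero at $\epsilon=1$, so it has finitely many zeros. ∎

*Corollary 1(a).* We treat model (3). Model (2) is the same with $\alpha=0$, $\beta=\theta$ and $\dot q=y_1y_2$, except where noted.

The curve $\Gamma$ is an arc of a parabola, so $k=2$. Conditions 1 and 2 are immediate.

With $e_j=Y_j-X$, the kernel $q$ is a sum of functions of a single $e_j$ and the term $-(1+\beta)e_1e_2$. This term is orthogonal to the others under $F^2$, so

$$\int q^2\,dF^2\ge(1+\beta)^2g(X)^2 .$$

Also $\int\dot q\,dF^2=(1,X^2)^{\rm T}$, whose norm is at most a constant times $g(X)$. Hence

$$|\ell(h)|\le C\,E\Big(\int q^2\,dF^2\int h^2\,dF^s\Big)^{1/2}\le C\|h\|,$$

which is condition 4.

In model (2), condition 3 follows from $\ell(1)=E(X^2)>0$. In model (3), suppose that $a^{\rm T}\ell=0$. Take $h=1$, and then truncations of $h(z)=|z|^2/s$. This gives

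$$E(a_1+a_2X^2)=0,\qquad E[(a_1+a_2X^2)\{\alpha+(1+\beta)X^2\}]=0 .$$

Therefore $E(a_1+a_2X^2)^2=0$. Since $X^2$ is not constant, $a=0$.

*Corollary 1(b).* Almost every $F$ has a positive continuous density $f$. On $[-T,T]^m$ we have $p\ge E\{(\min_{[-T,T]}f)^m\}>0$, which gives condition D.

Given $(X,G)$, the observations form a scale family with log-scale parameter $\tfrac12\log g(X;\theta)$. The gradient of this parameter in $\theta$ is bounded near $\theta_0$, uniformly in $X$. The square root of the conditional density is continuously differentiable in $L^2$ with respect to the log-scale. Its derivative has constant squared norm, equal to $m/4$ times the integral in the corollary.

Dominated convergence now gives differentiability in quadratic mean for the distribution of $(X,G,\mathbf Y)$. This property passes to the distribution of any measurable function of the data (van der Vaart (1998), lemma 25.34), and so to that of $\mathbf Y$. Finally, $g(X;\theta)/g(X;\theta_0)$ is bounded for $\theta$ near $\theta_0$, so the fourth moment of $Y_1$ is locally bounded. Thus condition S holds.

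*Corollary 1(c).* Apply theorem 3(a) with $k=2$. ∎

*Table 1.* The substitution $w=v-u^2$ is an invertible polynomial change of variables. In the last two rows of the table, the functions $x^ig(x)^j$, $i,j\ge0$, are linearly independent. Hence $k=\infty$.

In the third row, the functions $x^ig(x)^j$ with $j<p_2$ are linearly independent. Division in $w$ shows that every polynomial vanishing on $\Gamma$ is a multiple of

$$(v-u^2)^{p_2}-\theta^{p_2}u^{p_1},$$

which has degree $\max(p_1,2p_2)$. For $m\ge k$, take the $U$-statistics formed from the kernels of $(v-u^2)^{p_2}$ and $u^{p_1}$, and average each over the genes. Their ratio converges to $\theta^{p_2}$, because $E(X^{p_1})>0$.

Necessity in every row follows from theorem 3(a). ∎
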